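# A Short Proof of the Oracle Inequalities in Cox Model with Generalized Lasso-type Convex Penalty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the regression analysis of censored failure times, the model of Cox (1972) assigns to a subject with covariate $z$ the hazard

$$\lambda(t|z)=\lambda_0(t)\exp(\beta^{o\prime}z),$$

with $\lambda_0$ unknown. When $\beta^o\in\mathbb R^p$ is sparse and $p$ is large, it is usually estimated by penalized partial likelihood. An oracle inequality bounds the error $\hat\theta=\hat\beta-\beta^o$ through the Hessian at $\beta^o$ alone. The difficulty is that the loss is not quadratic, and $\hat\beta$ is not known in advance to be near $\beta^o$.

In *High-dimensional Variable Selection in Cox Model with Generalized Lasso-type Convex Penalty*, Yu considers an $\ell_1$ penalty plus a convex function, abbreviated GLCP. The main result is a pair of $\ell_1$ and $\ell_2$ oracle inequalities. They are stated on an event in Theorem 2 of that paper and with a probability bound in its Theorem 3, and its later sections rest on them. The closest published result is Theorem 3.1 of Huang, Sun, Ying, Yu and Zhang (2013), which treats the Lasso.

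Both papers bound the symmetric Bregman divergence below by $e^{-x}$ times the Hessian quadratic form, where $x$ is proportional to $\|\hat\theta\|_1$. Yu obtains this by symmetrizing a double sum over pairs of subjects. The outcome is an inequality $xe^{-x}\le\tau$, which every large $x$ also satisfies. A localization argument along the segment from $\beta^o$ to $\hat\beta$ is then needed to exclude the large solutions.

Another route is generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019; Marteau-Ferey et al., 2019). One bounds the third derivative by the second along the segment, solves the resulting differential inequality, and integrates again. This gives the better factor $(1-e^{-x})/x$. That factor, and its usefulness for localization, are known from this literature.

Our proof needs neither route. We write the divergence in terms of the log-ratios of fitted to true risk weights and use the monotonicity of $(e^u-1)/u$. This gives the better factor in one line, and the final inequality $1-e^{-x}\le\tau$ can be solved directly. There is no double sum, no third derivative and no point between $\beta^o$ and $\hat\beta$. The same log-ratios give the tail bound for the score.

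The statement itself needs some care. The constants printed in Yu's Theorem 2 are smaller by a factor $\zeta$ than those in Yu's Theorem 3, and with them Theorem 2 is false. We prove it with the best possible leading constants, which imply those of Yu's Theorem 3. We also restore a covariate bound missing from the tuning condition, and make explicit a convention on the penalty.

Section 2 contains the whole proof. Section 3, which the proof does not use, shows that these corrections are necessary and that our $\ell_1$ bound is sharp.

## 2 KKT Conditions, Risk Weights and Oracle Inequalities

We use the framework of Andersen and Gill (1982). The counting processes $N_1,\dots,N_n$ on $[0,1]$ each jump at most once, and no two jump together. The intensity of $N_i$ is $Y_i(s)e^{\beta^{o\prime}Z_i(s)}\lambda_0(s)$, where the at-risk indicator $Y_i$ and the covariate $Z_i$ are predictable. Throughout we assume, for some $K_1>0$, that

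$$\|Z_i(s)-Z_k(s)\|_\infty\le 2K_1\qquad\text{for all } i,k,s. \tag{1}$$

This follows from Yu's condition $\|Z_i\|_\infty\le K_1$. The risk weights and the loss are

$$w_i(s,\beta)=\frac{Y_i(s)e^{\beta'Z_i(s)}}{\sum_kY_k(s)e^{\beta'Z_k(s)}},\qquad \ell(\beta)=-\frac1n\sum_i\int_0^1\log w_i(s,\beta)\,dN_i(s).$$

Let $\bar Z(s,\beta)$ and $V(s,\beta)$ be the mean and covariance of the $Z_i(s)$ under these weights, and let $\bar N=\sum_iN_i$. Differentiation gives

$$\dot\ell(\beta)=-\frac1n\sum_i\int_0^1\{Z_i(s)-\bar Z(s,\beta)\}\,dN_i(s),\qquad \ddot\ell(\beta)=\frac1n\int_0^1V(s,\beta)\,d\bar N(s). \tag{2}$$

The GLCP estimator $\hat\beta$ is any minimizer of $\ell(\beta)+\lambda_1\|\beta\|_1+\lambda_2g(\beta)$, where $\lambda_1>0$, $\lambda_2\ge0$ and $g:\mathbb R^p\to[0,\infty)$ is convex. It satisfies the KKT conditions

$$\dot\ell(\hat\beta)+\lambda_1\sigma+\lambda_2\dot g(\hat\beta)=0,\qquad \|\sigma\|_\infty\le1,\qquad \sigma_j\hat\beta_j=|\hat\beta_j|,$$

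for some $\sigma\in\mathbb R^p$ and some subgradient $\dot g(\hat\beta)$.

Let $\mathcal O$ be the support of $\beta^o$ and $q=|\mathcal O|\ge1$. Fix a subgradient $\dot g(\beta^o)$ and constants $0\le K_0\le K$ such that

$$|\dot g_j(\beta^o)|\le K\quad(j\in\mathcal O),\qquad |\dot g_j(\beta^o)|\le K_0\quad(j\notin\mathcal O).$$

For $\zeta\ge2$, put

$$A=2\lambda_1+(K-K_0)\lambda_2,\qquad z=\lambda_1-K_0\lambda_2-A/\zeta,\qquad \mathcal E=\{\|\dot\ell(\beta^o)\|_\infty\le z\}.$$

Yu works with $\dot g_j(\beta^o)=0$ off $\mathcal O$, as holds for the elastic net. This is the case $K_0=0$, in which

$$A=2\lambda_1+K\lambda_2,\qquad z=(1-2/\zeta)\lambda_1-(K/\zeta)\lambda_2,$$

and $\mathcal E$ is the event of Yu's Theorem 2.

Write $D=\hat\theta'\{\dot\ell(\hat\beta)-\dot\ell(\beta^o)\}$ for the symmetric Bregman divergence. We begin with the usual basic inequality.

**Theorem 1** *In the event $\mathcal E$, we have $D\le A(\|\hat\theta_{\mathcal O}\|_1-\|\hat\theta\|_1/\zeta)$.*

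**Proof.**

Convexity gives $\hat\theta'\dot g(\hat\beta)\ge\hat\theta'\dot g(\beta^o)$, and $\sigma_j\hat\theta_j=|\hat\theta_j|$ for $j\notin\mathcal O$. By the KKT conditions,

$$\begin{aligned}
D&\le-\hat\theta'\{\lambda_1\sigma+\lambda_2\dot g(\beta^o)+\dot\ell(\beta^o)\}\\
&\le(\lambda_1+K\lambda_2+z)\|\hat\theta_{\mathcal O}\|_1-(\lambda_1-K_0\lambda_2-z)\|\hat\theta_{\mathcal O^c}\|_1 .
\end{aligned}$$

The two coefficients equal $A-A/\zeta$ and $A/\zeta$. □

Let $H=\ddot\ell(\beta^o)$ and $\mathcal B=\{b\ne0:\|b\|_1\le\zeta\|b_{\mathcal O}\|_1\}$. For $r\ge1$, define

$$RE_1^2=\inf_{b\in\mathcal B}\frac{q\,b'Hb}{\|b_{\mathcal O}\|_1^2},\qquad RE_{1,r}=\inf_{b\in\mathcal B}\frac{q^{1/r}\,b'Hb}{\|b_{\mathcal O}\|_1\|b\|_r}.$$

The rest of the argument uses one device. Fix a time $s$ and a vector $b$, and write $w_i=w_i(s,\beta^o)$. For subjects at risk, let

$$u_i=\log\frac{w_i(s,\beta^o+b)}{w_i}=b'Z_i-\log\sum_kw_ke^{b'Z_k},$$

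and let $u_i=0$ for the others. Both sets of weights sum to one, and the last logarithm lies between the smallest and the largest $b'Z_k$. Hence

$$\sum_iw_i(e^{u_i}-1)=0,\qquad |u_i|\le2K_1\|b\|_1. \tag{3}$$

**Theorem 2** *Suppose $RE_1>0$ and $\tau=K_1\zeta Aq/(2RE_1^2)<1$. Let $C(\tau)=-\tau^{-1}\log(1-\tau)$. In the event $\mathcal E$, for all $r\ge1$,*

$$\|\hat\theta\|_1\le\frac{C(\tau)\,\zeta Aq}{4RE_1^2},\qquad \|\hat\theta\|_r\le\frac{C(\tau)(1-1/\zeta)Aq^{1/r}}{RE_{1,r}},\qquad D\le\frac{C(\tau)(1-1/\zeta)^2A^2q}{RE_1^2}. \tag{4}$$

**Proof.**

Assume $\hat\theta\ne0$, take $b=\hat\theta$, and put $x=2K_1\|\hat\theta\|_1$. The function $\phi(u)=(e^u-1)/u=\int_0^1e^{tu}dt$ is positive and increasing. On the risk set, $u_i$ and $\hat\theta'Z_i$ differ by a constant. So (3) gives, at each failure time,

$$\hat\theta'\{\bar Z(s,\hat\beta)-\bar Z(s,\beta^o)\}=\sum_iw_i(e^{u_i}-1)u_i\ \ge\ \phi(-x)\sum_iw_iu_i^2\ \ge\ \phi(-x)\,\hat\theta'V(s,\beta^o)\hat\theta. \tag{5}$$

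The last step holds because a second moment is at least the variance. Integrating against $d\bar N/n$ and using (2) and Theorem 1, we get

$$\phi(-x)\,\hat\theta'H\hat\theta\ \le\ D\ \le\ A\Big(\|\hat\theta_{\mathcal O}\|_1-\frac{\|\hat\theta\|_1}{\zeta}\Big)\ \le\ \frac{\zeta A\|\hat\theta_{\mathcal O}\|_1^2}{4\|\hat\theta\|_1}, \tag{6}$$

where the last inequality is $(\zeta\|\hat\theta_{\mathcal O}\|_1-2\|\hat\theta\|_1)^2\ge0$.

The left side is nonnegative, so $\hat\theta\in\mathcal B$ and $\hat\theta'H\hat\theta\ge RE_1^2\|\hat\theta_{\mathcal O}\|_1^2/q>0$. Comparing the two ends of (6) now gives

$$1-e^{-x}\le\tau,\qquad\text{that is,}\qquad x\le-\log(1-\tau).$$

This is the first bound. It also shows that $\phi(-x)\ge1/C(\tau)$. Since $\|\hat\theta\|_1\ge\|\hat\theta_{\mathcal O}\|_1$, (6) yields

$$\hat\theta'H\hat\theta/C(\tau)\le D\le(1-1/\zeta)A\|\hat\theta_{\mathcal O}\|_1 .$$

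The definition of $RE_{1,r}$ gives the second bound. The definition of $RE_1$ gives $\|\hat\theta_{\mathcal O}\|_1\le C(\tau)(1-1/\zeta)Aq/RE_1^2$, and hence the third. □

It remains to bound the probability of $\mathcal E$. We use the lemma of Hoeffding (1963): a centered random variable $X$ with values in an interval of length $2K_1$ satisfies $\log \mathrm Ee^{tX}\le t^2K_1^2/2$ for all real $t$.

**Lemma 1** *For every $\epsilon>0$, $\ \mathrm P\{\|\dot\ell(\beta^o)\|_\infty>\epsilon\}\le2p\exp\{-n\epsilon^2/(2K_1^2)\}$.*

**Proof.**

Take $b=te_j$, where $e_j$ is the $j$th coordinate vector. The partial likelihood ratio $R(s)=\exp(\sum_i\int_0^su_i\,dN_i)$ is bounded and satisfies

$$dR(s)=R(s-)\sum_i(e^{u_i(s)}-1)\,dN_i(s).$$

The integrands are bounded and predictable. The intensities are proportional to the $w_i$, so the compensator vanishes by (3). Thus $\mathrm ER(1)=1$.

Hoeffding's lemma, applied under the weights $w_k$, gives $u_i\ge t\{Z_{ij}-\bar Z_j(s,\beta^o)\}-t^2K_1^2/2$ on the risk set. There are at most $n$ failures, so by (2),

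$$\mathrm E\exp\{-nt\dot\ell_j(\beta^o)-nt^2K_1^2/2\}\le \mathrm ER(1)=1.$$

Apply Markov's inequality with $t=\pm\epsilon/K_1^2$ and sum over $j$. □

Theorem 2 and Lemma 1 together give the following.

**Theorem 3** *Let $0<\xi<1$ and $z\ge K_1\sqrt{2\log(2p/\xi)/n}$. Outside an event of probability at most $\xi$, the bounds (4) hold whenever $\tau<1$.*

We now recover the form given by Yu.

**Corollary 1** *Assume the conditions of Theorem 3 with $K_0=0$. For $c_1,c_{1,2}>0$, let $G=\{RE_1>c_1,\ RE_{1,2}>c_{1,2}\}$. Suppose that on $G$,*

$$\tau_*=2K_1(\zeta-1)(2\lambda_1+K\lambda_2)q/RE_1^2\le1/e,$$

*and let $\eta\le1$ solve $\eta e^{-\eta}=\tau_*$. Then, with probability at least $\mathrm P(G)-\xi$,*

$$\|\hat\theta\|_1\le\frac{e^\eta(\zeta-1)(2\lambda_1+K\lambda_2)q}{c_1^2},\qquad \|\hat\theta\|_2\le\frac{e^\eta(\zeta-1)(2\lambda_1+K\lambda_2)\sqrt q}{\zeta c_{1,2}}.$$

**Proof.**

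Since $\zeta/4\le\zeta-1$, we have $\tau\le\tau_*$. The function $C(\tau)=\sum_{k\ge0}\tau^k/(k+1)$ is increasing, and $\tau_*=\eta e^{-\eta}\le1-e^{-\eta}$. Therefore $C(\tau)\le C(\tau_*)\le\eta/\tau_*=e^\eta$. Now use (4) on $G\cap\mathcal E$. □

**Remark 1** For $K_1\le1$, Corollary 1 contains Yu's Theorem 3 with its printed tuning condition, and has $\sqrt q$ in place of $q$ in the $\ell_2$ bound. Here we read the undefined $\eta_1,\eta_2$ of that statement as $\eta$. For general $K_1$, the factor $K_1$ in the tuning condition cannot be dropped; see Section 3.2.

**Remark 2** The proof of Theorem 2 uses neither the length of the time interval nor the restriction to one jump per subject. With $g=0$ it gives all three bounds in Theorem 3.1 of Huang et al. (2013), whose $\xi+1$ and $K$ are our $\zeta$ and $2K_1$. Their condition $\tau\le1/e$ is relaxed to $\tau<1$, and their factor $e^\eta$ is reduced to $C(\tau)$.

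## 3 Sharpness

### 3.1 Constants in the Oracle Inequalities

**Theorem 4** *Fix $\zeta>2$, and let $p=2$, $q=1$, $g=0$ and $K=K_0=0$. For each statement below, there is a sequence of Cox models with $\|Z_i\|_\infty\le1$, tuning parameters, and outcomes of positive probability in $\mathcal E$, along which it holds.*

*(i) $\tau$ tends to any prescribed $\tau_0\in(0,1)$, and the ratio of the two sides of the first bound in (4) tends to one.*

*(ii) $\tau\to0$, and the ratio of the two sides of the second bound in (4), with $r=2$, tends to one.*

**Proof.**

Take $0<t\le\zeta/2-1$ and $\kappa,M>0$. Let $\beta^o=(-M,0)'$ and $\lambda_0\equiv1$. There are $n=2m+2$ subjects with constant covariates: $m$ at each of the points $\pm(\kappa e^M/m)^{1/2}(-t,1)'$, one at $(-1,-1)'$, and one at $c/(2m)$, where $c\in\mathbb R^2$ is fixed. Censoring occurs only at time 1. Consider the outcome in which only the last subject fails.

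As $m\to\infty$, condition (1) holds with $2K_1\to1$. Expanding the logarithm, we have up to additive constants

$$2mn\,\ell(\beta)\to e^{-\beta_1-\beta_2}+\kappa e^M(\beta_2-t\beta_1)^2-c'\beta,$$

locally uniformly with two derivatives. Multiplying $\ell$ and $\lambda_1$ by a common factor does not change $\hat\beta$, $\mathcal E$, $\tau$ or the two norm bounds. So, after rescaling and choosing $c$, the limiting loss at $\beta^o+\theta$ can be taken to be

$$F(\theta)=e^{-\theta_1-\theta_2}+(1-\rho)(\theta_1+\theta_2)+\kappa(\theta_2-t\theta_1)^2,\qquad 0<\rho<z.$$

Here $A=2\lambda_1$ and $z=\lambda_1-A/\zeta$. Since $\dot F(0)=-\rho(1,1)'$, the outcome lies in $\mathcal E$ for large $m$. The criteria are convex and their limit is strictly convex, so the minimizers converge to the minimizer of the limit, which we now find.

Put $x=\theta_1+\theta_2$. In the region $0<\theta_1<M$, $\theta_2>0$, the limiting KKT conditions are equivalent to

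$$2\kappa(\theta_2-t\theta_1)=-\frac{A}{1+t},\qquad 1-e^{-x}=\rho-\lambda_1+\frac A{1+t}.$$

Suppose $y=A\{(1+t)^{-1}-\zeta^{-1}\}<1$. Put $x_*=-\log(1-y)$ and choose $M>x_*$. As $\rho\uparrow z$ and $\kappa\to\infty$, the solution tends to $x_*(1,t)'/(1+t)$. It therefore eventually lies in the region and is the minimizer. From $b'\ddot F(0)b=(b_1+b_2)^2+2\kappa(b_2-tb_1)^2$, we also get

$$RE_1^2\to(1+t)^2,\qquad RE_{1,2}\to\frac{(1+t)^2}{\sqrt{1+t^2}},\qquad \tau\to\frac{\zeta A}{4(1+t)^2}.$$

For (i), take $1+t=\zeta/2$ and $A=\zeta\tau_0$. Then $\tau\to\tau_0=y$, and both sides of the first bound tend to $-\log(1-\tau_0)$.

For (ii), note that

$$\|\hat\theta\|_2\,RE_{1,2}/A\to x_*(1+t)/A\ \ge\ y(1+t)/A=1-(1+t)/\zeta.$$

Let $t\to0$ and $A\to0$, so that $C(\tau)\to1$, and pass to a diagonal sequence. □

Yu's Theorem 2 prints $1-1/\zeta$ and $(1-1/\zeta)/\zeta$ where (4) has $\zeta/4$ and $1-1/\zeta$. Both printed constants are strictly smaller when $\zeta>2$, and $e^\eta\to1$ as $\tau\to0$. Theorem 4 therefore gives counterexamples to both printed bounds. Letting $\tau_0\uparrow1$ in (i) also shows that the threshold $\tau<1$ cannot be raised under (1).

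### 3.2 Conditions on the Tuning Parameters

Yu's Theorem 3 takes $z=\sqrt{2\log(2p/\xi)/n}$, without the factor $K_1$. To see that this factor is needed, let $p=1$, $g=0$ and $n=3$, with covariates $-M,0,M$ and $\beta^o=1/M$. Take $\lambda_0(s)=1/(1-s)$ and stop observation at the first failure. Then $H$ is a fixed positive multiple of $M^2$. With $\xi=0.1$, $K=K_1=M$ and $\lambda_2=1/M$, the printed statement gives $|\hat\theta|=O(M^{-2})$ with probability at least $0.9$ as $M\to\infty$. But the middle subject fails with probability $1/(1+e+e^{-1})>0.2$. In that case $\ell$ is even, so $\hat\beta=0$ and $|\hat\theta|=1/M$.

The constant $K_0$ is needed when $\dot g(\beta^o)$ does not vanish off $\mathcal O$. Let $p=2$, $Z_{i2}\equiv0$, $\beta^o=(1,0)'$ and $g(\beta)=(\beta_1-\beta_2)^2/2$. Take $K=1$, $\lambda_2=2\lambda_1$ and $\zeta=8$. The KKT condition for the second coordinate gives $|\hat\beta_1-\hat\beta_2|\le1/2$, so $\|\hat\theta\|_1\ge1/2$ for every $\lambda_1$. If $K_0$ were replaced by zero, any sample with $\dot\ell(\beta^o)=0$ and $H_{11}>0$ would lie in $\mathcal E$, and (4) would force $\hat\theta\to0$ as $\lambda_1\to0$.

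## 4 Discussion

The simplification lies in (5). That line replaces both the double-sum comparison and the localization argument, and it reaches the self-concordance factor without following the Hessian along a segment. The identity behind it, that both sets of risk weights sum to one, also gives the mean-one martingale in Lemma 1.

The other ingredients are borrowed. The basic inequality is standard. The constant $\zeta/4$ and the reading of $D$ as a symmetric Kullback–Leibler divergence appear in Huang et al. (2013), and Lemma 1 is a version of their Lemma 3.3 with a smaller constant under (1). The martingale property of the partial likelihood ratio is well known and is used for testing by ter Schure et al. (2024).

As in Yu's Theorems 2 and 3, the bounds are expressed through the random quantities $RE_1$ and $RE_{1,2}$. Bounding these from below is a separate question, treated in Section 4 of Huang et al. (2013). We have not re-examined Yu's later results on selection consistency, grouping and the baseline hazard.

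## References

Andersen, P. K. and Gill, R. D. (1982) Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

Bach, F. (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4** 384–414.

Cox, D. R. (1972) Regression models and life-tables. *J. R. Statist. Soc. B* **34** 187–220.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013) Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142–1165.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019) Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.

Sun, T. and Tran-Dinh, Q. (2019) Generalized self-concordant functions: a recipe for Newton-type methods. *Math. Program.* **178** 145–213.

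ter Schure, J., Pérez-Ortiz, M. F., Ly, A. and Grünwald, P. D. (2024) The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. *New England J. Statist. Data Sci.* **2** 190–214.

Yu, Y. High-dimensional variable selection in Cox model with generalized Lasso-type convex penalty. Manuscript, University of Cambridge.
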